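\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mi}{\textup{I}}
\newcommand{\ent}{\textup{H}}
\newcommand{\REG}{\textnormal{REG}}
\newcommand{\kl}{\textup{D}_{\textnormal{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\textsc{Short Proofs of the Chained Bound and of the Tight Regret Rate for Two Steps Thompson Sampling}}
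\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of two results of Gouverneur, Rodr\'iguez-G\'alvez, Oechtering and Skoglund~\cite{GROS24} on the Bayesian regret of Two Steps Thompson Sampling: their chained information-theoretic bound, and their bound $7d\sqrt T$ for $d$-dimensional linear bandits. For the first, an explicit resampling of the posterior replaces an inductive construction based on a two-point selection lemma. The second needs no chaining and no information theory, since it follows from a scalar recursion for one function of two covariance matrices. That argument lowers the constant and also gives the rate $O(d\sqrt T)$ for ordinary Thompson Sampling.
\end{abstract}

\section{Introduction}

In a Bayesian bandit problem, an agent repeatedly chooses an action and observes a reward whose law depends on a hidden random parameter. Its regret is the expected reward lost by not knowing that parameter. Thompson Sampling (TS)~\cite{Thompson} draws each action from the posterior distribution of the optimal action $A^\star$.

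Russo and Van Roy~\cite{RVR} bounded the regret of TS over $T$ rounds through the entropy of $A^\star$. Dong and Van Roy~\cite{DVR} replaced $A^\star$ by a quantized statistic and obtained $O(d\sqrt{T\log T})$ for $d$-dimensional linear bandits; see also~\cite{GROS25}. Kalkanl\i{} and \"Ozg\"ur~\cite{KO} and Hamidi and Bayati~\cite{HB} reached the same rate by following the posterior covariance of the parameter. Gouverneur et al.~\cite{GROS24} used quantizations at all scales to study Two Steps Thompson Sampling (2-TS), which draws two actions from each posterior. Their main theorem is a chained regret bound, and their main application is the bound $7d\sqrt T$ for smooth linear rewards on the unit ball. More recently, frequentist regret $O(d\sqrt T)$ was proved for phased elimination~\cite{Elim} and for staged Gaussian sampling~\cite{Gopalan}. Those analyses concern different algorithms, and we know of no other proof of the results of~\cite{GROS24}.

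Here we reprove both the main theorem and the main application.
\begin{itemize}
\item \emph{The chained bound} (Theorem~\ref{thm:main}, with the same constant). The work in~\cite{GROS24} lies in building approximations of 2-TS that reveal no more information than 2-TS itself. This is done there by induction on the scale, solving two information inequalities in every cell with a selection lemma. We instead draw one posterior sample in each cell and move to the next scale only with small probability. The final summation is that of~\cite{RVR,GROS24}.
\item \emph{The tight rate} (Theorem~\ref{thm:linear} and Corollary~\ref{cor:ball}). We bound the regret of a round by the fidelity between the posterior covariances of the parameter and of $A^\star$, and show that its mean is $O(d/\sqrt t)$. The proof is independent of the chained bound. It applies to TS as well, which answers, for this rate, the question in the conclusion of~\cite{GROS24}.
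\end{itemize}
Two points in~\cite{GROS24} need care. First, the smoothness condition as printed forces the regret to vanish. We do not exploit this, and work under a weaker condition that allows positive regret. Second, we do not reprove the intermediate metric-entropy bounds for linear bandits~\cite[Theorem 2 and Corollary 1]{GROS24}. They fail once that degeneracy is removed (Proposition~\ref{prop:counter}).

Section~\ref{sec:setup} describes the model and Section~\ref{sec:chain} the approximations. Section~\ref{sec:main} proves the chained bound, Section~\ref{sec:linear} treats linear bandits, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Problem setup}
\label{sec:setup}

The action set is a compact metric space $(\cA,\rho)$, and the parameter $\Theta$ has a known prior. Round $t$ has a random reward function $R_t:\cA\to\bR$ with $\bE[R_t(a)\mid\Theta]=\mu(a,\Theta)$. The agent picks an action $\hat A_t$ and observes $R_t(\hat A_t)$. All maps are assumed measurable.

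\subsection{The Bayesian expected regret}

Let $A^\star=\psi^\star(\Theta)$ be a maximizer of $\mu(\cdot,\Theta)$. The regret over $T$ rounds is
\[
\REG_T\coloneqq\sum_{t=1}^T\bE\big[\mu(A^\star,\Theta)-\mu(\hat A_t,\Theta)\big].
\]

\subsection{Thompson Sampling and the Two Steps variant}

Split the rounds into consecutive blocks of length $m$, where $m=1$ for TS and $m=2$ for 2-TS. In the second case $T$ is even. The history $H^t$ consists of the actions and rewards of the blocks completed before round $t$. In the block that starts at $t$, the agent plays $m$ independent draws from the law of $A^\star$ given $H^t$. Conditionally on $H^t$, these draws are independent of $\Theta$ and of the block's reward functions.

Given $\Theta$, the reward functions of different blocks are independent. For 2-TS, we call the noise \emph{shared} if $R_{t+1}=R_t$ for odd $t$, and \emph{fresh} if these two functions are independent given $\Theta$. The analysis in~\cite{GROS24} evaluates a single random function $R$ at both actions of a block, so we read its model as having shared noise. Theorems~\ref{thm:main} and~\ref{thm:linear} hold for any dependence within a block.

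\subsection{Notation}

We write $\bE_t$, $\bP_t$, $\Var_t$, $\Cov_t$ and $\mi_t$ for expectation, probability, variance, covariance matrix and mutual information under the conditional law given $H^t$. Entropy is denoted by $\ent$ and the positive semidefinite order by $\preceq$. The conditional regret of round $t$ is
\[
\Delta_t\coloneqq\bE_t\big[\mu(A^\star,\Theta)-\mu(\hat A_t,\Theta)\big].
\]
It takes the same value in all rounds of a block.

\section{Chain-link Information Ratio and Lazy Chaining}
\label{sec:chain}

This section and the next concern 2-TS, and $t$ always denotes an odd round.

\subsection{Nets and quantizations}

We use the quantizations of~\cite{GROS24}. Let $k_0$ be the largest integer with $2^{-k_0}\ge\operatorname{diam}(\cA)$. For $k\ge k_0$, let $\pi_k$ map $\cA$ onto a finite set $\cA_k\subseteq\cA$, with $\rho(a,\pi_k(a))\le2^{-k}$ for all $a$. The map $\pi_{k_0}$ is constant, and each $\pi_k$ is a function of $\pi_{k+1}$. The fibres of $\pi_k$, called \emph{cells of level $k$}, thus form nested partitions. Put $A^\star_k=\pi_k(A^\star)$ and $\hat A_{t,k}=\pi_k(\hat A_t)$.

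\subsection{Smooth rewards}

\begin{definition}[$L$-smooth rewards]
\label{def:smooth}
The rewards are \emph{$L$-smooth} if, in every round $s$ and for all $a,b\in\cA$ and all $\theta$,
\[
\bE\big[(R_s(a)-R_s(b))^2\mid\Theta=\theta\big]\le L^2\rho(a,b)^2 .
\]
\end{definition}

By Jensen's inequality, each $\mu(\cdot,\theta)$ is then $L$-Lipschitz.

The smooth rewards of~\cite{GROS24} are separable and satisfy $\log\bE[e^{\lambda(R_s(a)-R_s(b))}\mid\Theta=\theta]\le\lambda^2\rho(a,b)^2/2$ for all $a,b,\theta$ and $\lambda>0$. Exchanging $a$ and $b$ extends this to $\lambda<0$. Expanding at $\lambda=0$ then shows that such rewards are $1$-smooth, so our results cover them.

The same expansion gives $\mu(a,\theta)=\mu(b,\theta)$, which is the degeneracy mentioned in the introduction. Definition~\ref{def:smooth} also covers the natural repairs. If the subgaussian bound is imposed on the centred increments and the means are $1$-Lipschitz, then $L=\sqrt2$. If the increments have Gaussian tails at scale $\rho(a,b)$, then $L$ depends only on the constants in the tail bound.

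\subsection{Existence of the approximations and chain-link information ratio}

Consider random maps $f_t^k:\cA_k\to\cA$ for $k\ge k_0$. Their joint law may depend on $H^t$. Given $H^t$, they are independent of $\Theta$ and of the block's actions and reward functions. Define
\begin{align*}
\Delta_{t,k}&\coloneqq\bE_t\big[\mu(f_t^k(A^\star_k),\Theta)-\mu(f_t^k(\hat A_{t,k}),\Theta)\big],\\
\mathbf B_{t,k}&\coloneqq\big(f_t^{k-1}(\hat A_{t,k-1}),\,f_t^k(\hat A_{t,k})\big),\\
G_{t,k}&\coloneqq\mi_t\big(A^\star_k;R_t(\hat A_t),R_{t+1}(\hat A_{t+1})\mid\hat A_t,\hat A_{t+1}\big).
\end{align*}
These are the regret of the $k$th approximation, the two actions of the $k$th link, and the information about $A^\star_k$ that 2-TS gains in the block. We write $R_t(\mathbf B_{t,k})$ for the two rewards of the link. The conditioning on actions is implicit in the notation of~\cite{GROS24}, whose Appendix B computes each mutual information as an average over the actions.

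\begin{definition}[Admissible family]
The family $(f_t^k)$ is \emph{admissible} if, almost surely for every odd $t$,
\begin{enumerate}[label=(\roman*),nosep]
\item $\Delta_{t,k_0}=0$;
\item $\Delta_{t,k}\to\Delta_t$ as $k\to\infty$;
\item $\mi_t\big(A^\star_k;R_t(\mathbf B_{t,k})\mid\mathbf B_{t,k}\big)\le G_{t,k}$ for all $k>k_0$.
\end{enumerate}
\end{definition}

These are the three conditions of~\cite[Proposition 1]{GROS24}.

\begin{proposition}
\label{prop:exist}
For $L$-smooth rewards with shared noise, an admissible family exists.
\end{proposition}

The proof is in Appendix~\ref{app:exist}. Its idea is that two posterior samples from a common cell have a bounded density with respect to two independent posterior samples. Refining with small probability compensates for this density. A link that does not refine observes the same reward twice, and the repetition reveals nothing.

\begin{definition}[Chain-link information ratio~\cite{GROS24}]
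For an admissible family and $k>k_0$, let
\[
\Gamma_{t,k}\coloneqq\frac{(\Delta_{t,k}-\Delta_{t,k-1})^2}{\mi_t\big(f_t^k(A^\star_k),f_t^{k-1}(A^\star_{k-1});R_t(\mathbf B_{t,k})\mid\mathbf B_{t,k}\big)},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$.
\end{definition}

\section{Main result}
\label{sec:main}

The following is~\cite[Theorem 1]{GROS24}. It holds for every admissible family, including the one given by Proposition~\ref{prop:exist}.

\begin{theorem}[Chained bound]
\label{thm:main}
Take an admissible family, and suppose that $\bE[\Gamma_{t,k}]\le\bar\Gamma_k<\infty$ for all odd $t\le T$ and all $k>k_0$. Then
\[
\REG_T^{\textnormal{2-TS}}\le\sum_{k=k_0+1}^\infty\sqrt{2\,\bar\Gamma_k\,T\,\ent(A^\star_k)} .
\]
\end{theorem}

\begin{proof}
The pair $(f_t^k(A^\star_k),f_t^{k-1}(A^\star_{k-1}))$ is a function of $A^\star_k$ and of the random maps. Given $H^t$ and $\mathbf B_{t,k}$, those maps are independent of $(\Theta,R_t)$. By data processing and (iii), the denominator of $\Gamma_{t,k}$ is therefore at most $G_{t,k}$. Hence
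\begin{align*}
\REG_T^{\textnormal{2-TS}}=2\sum_{t\text{ odd}}\bE[\Delta_t]
&\stackrel{(a)}{\le}2\sum_{k>k_0}\sum_{t\text{ odd}}\bE|\Delta_{t,k}-\Delta_{t,k-1}|
\stackrel{(b)}{\le}2\sum_{k>k_0}\sum_{t\text{ odd}}\bE\sqrt{\Gamma_{t,k}G_{t,k}}\\
&\stackrel{(c)}{\le}2\sum_{k>k_0}\sqrt{\frac T2\,\bar\Gamma_k\sum_{t\text{ odd}}\bE[G_{t,k}]}
\stackrel{(d)}{\le}\sum_{k>k_0}\sqrt{2\,\bar\Gamma_k\,T\,\ent(A^\star_k)} .
\end{align*}
Here (a) telescopes using (i) and (ii), (b) is the bound on the denominator, and (c) is the Cauchy--Schwarz inequality. For (d), the block's actions are independent of $A^\star_k$ given $H^t$, so $\bE[G_{t,k}]=\ent(A^\star_k\mid H^t)-\ent(A^\star_k\mid H^{t+2})$. These differences sum to at most $\ent(A^\star_k)$.
\end{proof}

Condition (iii) is used only to compare the denominator with $G_{t,k}$. If the ratio is defined with denominator $G_{t,k}$ from the start, the same display applies to the maps $f_t^k(a)=a$. This variant needs no construction and holds for $L$-smooth rewards with any dependence within a block.

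\section{Applications to linear bandit problems}
\label{sec:linear}

Now let $\cA$ be a compact subset of $\bR^d$ and let $\mu(a,\theta)=\ip a\theta$. We assume that, for some $\sigma>0$, almost surely at the first round $t$ of every block and for all $a,b\in\cA$,
\begin{equation}
\label{eq:var}
\Var_t\big(R_t(a)\big)\le\sigma^2\quad\text{for TS},\qquad\quad
\Var_t\big(R_t(a)-R_{t+1}(b)\big)\le\sigma^2\quad\text{for 2-TS}.
\end{equation}
We may take $\Theta$ to be square integrable.\footnote{The proof uses $\Theta$ only through its inner products with vectors in the span of $\cA$ (for TS) or of $\cA-\cA$ (for 2-TS). Its projection on that span is square integrable by~\eqref{eq:var} at $t=1$. This projection can replace $\Theta$ in all formulas below, with $A^\star$ unchanged.} Define
\[
S_t\coloneqq\Cov_t(A^\star),\qquad\Sigma_t\coloneqq\Cov_t(\Theta),\qquad
\Phi_t\coloneqq F(S_t,\Sigma_t),\quad\text{where}\quad F(S,\Sigma)\coloneqq\tr\big[(S^{1/2}\Sigma S^{1/2})^{1/2}\big].
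\]
The function $F$ is known as the fidelity. It bounds the current regret, and it falls quickly whenever it is large.

\begin{proposition}
\label{prop:drift}
Under~\eqref{eq:var}, at the first round $t$ of every block,
\[
\Delta_t\le\Phi_t\qquad\text{and}\qquad\bE_t[\Phi_{t+m}]\le\Phi_t-\frac{m}{2\sigma^2d^2}\,\Phi_t^3 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:drift}. The first inequality is the classical bound on a cross-covariance~\cite{OP}. The second follows the plan of Hamidi and Bayati~\cite{HB}, who combine a variance reduction inequality with a concave potential. Their potential is a log-determinant of $\Sigma_t$ alone, and our change is to use $F(S_t,\Sigma_t)$. For finite-armed bandits, Lattimore and Szepesv\'ari~\cite{LS19} had already removed a logarithm from the regret of TS by changing the potential.

\begin{theorem}[Linear bandit]
\label{thm:linear}
Under~\eqref{eq:var}, both TS and 2-TS satisfy $\REG_T\le2\sigma d\sqrt T$.
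\end{theorem}

\begin{proof}
Let $x_n=\sqrt m\,\bE[\Phi_{m(n-1)+1}]/(\sigma d)$. Proposition~\ref{prop:drift} and Jensen's inequality give
\[
0\le x_{n+1}\le x_n(1-x_n^2/2).
\]
In particular $x_1^2\le2$. Whenever $x_{n+1}>0$, we also get $x_{n+1}^{-2}\ge x_n^{-2}(1-x_n^2/2)^{-2}\ge x_n^{-2}+1$. Thus $x_n\le(n-\frac12)^{-1/2}\le2(\sqrt n-\sqrt{n-1})$ for all $n$, and
\[
\REG_T\le m\sum_{n=1}^{T/m}\frac{\sigma d}{\sqrt m}\,x_n\le2\sigma d\sqrt T.\qedhere
\]
\end{proof}

\begin{corollary}[Tight rate]
\label{cor:ball}
Consider a $d$-dimensional linear bandit problem.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\cA$ lies in the Euclidean unit ball, the rewards are $L$-smooth for the Euclidean distance, and the noise is shared, then $\REG_T^{\textnormal{2-TS}}\le4Ld\sqrt T$.
\item If $\bE[R_t(a)^2\mid\Theta=\theta]\le L^2$ for all $t,a,\theta$, then $\REG_T^{\textnormal{TS}}\le2Ld\sqrt T$, and $\REG_T^{\textnormal{2-TS}}\le4Ld\sqrt T$ for any dependence within a block.
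\end{enumerate}
\end{corollary}

\begin{proof}
Given $\Theta$, the block's reward functions are independent of $H^t$, so the second-moment bounds also hold under $\bE_t$. This gives~\eqref{eq:var} with $\sigma=2L$ for 2-TS and $\sigma=L$ for TS.
\end{proof}

Part (a) contains~\cite[Proposition 3]{GROS24}. The constant $7$ becomes $4$ for $L=1$, and $4\sqrt2<7$ for $L=\sqrt2$. Part (b) covers the usual model with fresh noise, where the order $d\sqrt T$ cannot be improved~\cite{DHK}.

With fresh noise, smoothness alone is not enough. Take $\cA=\{\pm1\}$, a uniform sign $\Theta$, and $R_t(a)=a\Theta+s\xi_t$ with independent standard normal $\xi_t$. These rewards are $1$-smooth for every $s$, while the regret tends to $T$ as $s\to\infty$.

Finally, we explain why we avoid the intermediate bounds~\cite[Theorem 2 and Corollary 1]{GROS24}. With $\cN$ denoting the covering number, they bound the regret of 2-TS by $12\sqrt{dT}\,E_1$ and $24\sqrt{dT}\,E_2$, where
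\[
E_1=\sum_{k>k_0}2^{-k}\sqrt{\ent(A^\star_k)},\qquad E_2=\int_0^\infty\sqrt{\log\cN(\cA,\rho,\varepsilon)}\,\mathrm d\varepsilon .
\]
Under the printed smoothness condition they hold because the regret is zero. They do not extend to its natural repairs.

\begin{proposition}
\label{prop:counter}
Let $d=2n\ge4$ and let $T\ge n^3$ be even. With either shared or fresh noise, there is a $1$-smooth linear bandit problem, with a choice of quantizations, such that
\[
E_1+E_2=O(\sqrt{\log d})\qquad\text{and}\qquad\REG_T^{\textnormal{2-TS}}\ge d\sqrt T/16 .
\]
Its centred increments are subgaussian with variance proxy $\rho(a,b)^2$, both given $\Theta$ and given the history.
\end{proposition}

The example is in Appendix~\ref{app:counter}. The two bounds rely on a family that is admissible and also moves points by only $O(2^{-k})$ at level $k$. The verification of (iii) for that family, in~\cite[Appendix B.1]{GROS24}, treats the two actions of a link as independent, although both are computed from $\hat A_t$. Theorem~\ref{thm:main} requires no such rate of approximation, and Proposition~\ref{prop:exist} does not provide one.

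\section{Conclusion}
\label{sec:conclusion}

The chained bound of~\cite{GROS24} follows from posterior resampling and one summation. The rate $O(d\sqrt T)$ has a direct proof from second moments, which works for TS as well as for 2-TS. That proof uses a fixed action set: because $A^\star$ is the same in every round, its posterior covariance decreases in expectation. It would be interesting to find a similar potential for nonlinear reward models.

\begin{thebibliography}{99}

\bibitem{GROS24} A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J. Oechtering, and M.~Skoglund, ``Chained information-theoretic bounds and tight regret rate for linear bandit problems,'' arXiv:2403.03361, 2024.

\bibitem{Thompson} W.~R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol.~25, pp.~285--294, 1933.

\bibitem{RVR} D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016. arXiv:1403.5341.

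\bibitem{DVR} S.~Dong and B.~Van Roy, ``An information-theoretic analysis for Thompson sampling with many actions,'' \emph{NeurIPS}, 2018. arXiv:1805.11845.

\bibitem{GROS25} A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J. Oechtering, and M.~Skoglund, ``An information-theoretic analysis of Thompson sampling with infinite action spaces,'' arXiv:2502.02140, 2025.

\bibitem{KO} C.~Kalkanl\i{} and A.~\"Ozg\"ur, ``An improved regret bound for Thompson sampling in the Gaussian linear bandit setting,'' \emph{IEEE ISIT}, 2020.

\bibitem{HB} N.~Hamidi and M.~Bayati, ``The elliptical potential lemma for general distributions with an application to linear Thompson sampling,'' \emph{Operations Research}, pp.~1434--1439, 2023. arXiv:2102.07987.

\bibitem{Elim} ``Arm elimination is optimal for linear bandits,'' arXiv:2612.23457, 2026.

\bibitem{Gopalan} A.~Gopalan, ``Efficient randomized sampling for linear bandits with optimal minimax regret,'' arXiv:2612.40460.

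\bibitem{OP} I.~Olkin and F.~Pukelsheim, ``The distance between two random vectors with given dispersion matrices,'' \emph{Linear Algebra and its Applications}, vol.~48, pp.~257--263, 1982.

\bibitem{LS19} T.~Lattimore and C.~Szepesv\'ari, ``An information-theoretic approach to minimax regret in partial monitoring,'' \emph{COLT}, 2019.

\bibitem{DHK} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' \emph{COLT}, 2008.

\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{LS20} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\end{thebibliography}

\appendix

\section{Additional Lemma}

The following formula is a standard form of Alberti's theorem~\cite[Section 3.2]{Watrous}. We include its proof.

\begin{lemma}
\label{lem:fid}
For $d\times d$ matrices $S,\Sigma\succeq0$, we have $F(S,\Sigma)=\inf_{P\succ0}\frac12\tr(P^{-1}S+P\Sigma)$.
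\end{lemma}

\begin{proof}
Suppose first that $S,\Sigma\succ0$. Put $M=S^{1/2}\Sigma S^{1/2}$ and write $P=S^{1/2}QS^{1/2}$ with $Q\succ0$. Then
\[
\tr(P^{-1}S+P\Sigma)=\tr(Q^{-1}+QM)=2\tr(M^{1/2})+\|Q^{-1/2}-Q^{1/2}M^{1/2}\|_{\mathrm{Frob}}^2 ,
\]
and the last term vanishes at $Q=M^{-1/2}$. In general, add $\varepsilon$ times the identity to both matrices and let $\varepsilon\downarrow0$. The left side of the formula is continuous. On the right side the limit is an infimum over $\varepsilon$, which commutes with the infimum over $P$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:exist}}
\label{app:exist}

Condition on $H^t$, and let $p$ be the law of $\hat A_t$. For each level $j$ and each cell $C$ of that level, independently draw a point from $p(\cdot\mid C)$, or take a fixed point of $C$ if $p(C)=0$. Let $g_j(a)$ be the point drawn in the level-$j$ cell of $a$. Let $q_j$ be the smallest positive mass of a level-$j$ cell.

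Independently, run a counter that starts at $J_{k_0}=k_0$. At step $k$, set $J_k=J_{k-1}+1$ with probability $q_{J_{k-1}}$, and $J_k=J_{k-1}$ otherwise. Since $J_k\le k$ and the partitions are nested, we can define
\[
f_t^k(\pi_k(a))\coloneqq g_{J_k}(a).
\]
Condition (i) holds because $\pi_{k_0}$ is constant. Every $q_j$ is positive, so $J_k\to\infty$ almost surely. As $\rho(g_j(a),a)\le2^{1-j}$, we get $|\Delta_{t,k}-\Delta_t|\le2L\,\bE_t[2^{1-J_k}]\to0$. This is (ii).

Given that $\hat A_t$ lies in a level-$j$ cell $C$, the points $g_j(\hat A_t)$ and $g_{j+1}(\hat A_t)$ are independent with law $p(\cdot\mid C)$. Each therefore has law $p$, and their joint law is
\[
\sum_{C:\,p(C)>0}p(C)\;p(\cdot\mid C)\otimes p(\cdot\mid C)\;\le\;q_j^{-1}\,p\otimes p .
\]
Given $J_{k-1}=j$, the two entries of $\mathbf B_{t,k}$ can differ only if the counter moves, which has probability $q_j$. So the first entry of $\mathbf B_{t,k}$ has law $p$, and off the diagonal the law of $\mathbf B_{t,k}$ is at most $p\otimes p$. By the chain rule, for fixed actions $a,b$,
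\[
\mi_t\big(A^\star_k;R_t(a),R_t(b)\big)=\mi_t\big(A^\star_k;R_t(a)\big)+\mi_t\big(A^\star_k;R_t(b)\mid R_t(a)\big).
\]
The first term on the right depends only on $a$. The second is nonnegative and vanishes when $a=b$. Hence the average of the left side under the law of $\mathbf B_{t,k}$ is at most its average under $p\otimes p$. Since $R_{t+1}=R_t$, these averages are the two sides of (iii). \qed

\subsection{Proof of Proposition~\ref{prop:drift}}
\label{app:drift}

Write $S=S_t$, $\Sigma=\Sigma_t$, $\tilde\Theta=\Theta-\bE_t[\Theta]$ and $c=m/\sigma^2$.

\emph{Regret.} Given $H^t$, the action $\hat A_t$ is independent of $\Theta$ and distributed as $A^\star$. Using $2\ip uv\le u^\top P^{-1}u+v^\top Pv$, we get, for every $P\succ0$,
\[
\Delta_t=\bE_t\ip{A^\star-\bE_t[A^\star]}{\tilde\Theta}\le\tfrac12\tr(P^{-1}S+P\Sigma).
\]
Lemma~\ref{lem:fid} gives $\Delta_t\le\Phi_t$.

\emph{Covariances.} This step is the variance reduction argument of~\cite{HB}. Set
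\[
(X,Y)=\begin{cases}\big(\hat A_t,\;R_t(\hat A_t)\big)&\text{for TS},\\[2pt]
\big(\hat A_t-\hat A_{t+1},\;R_t(\hat A_t)-R_{t+1}(\hat A_{t+1})\big)&\text{for 2-TS}.\end{cases}
\]
In both cases $\bE_t[XX^\top]\succeq mS$. Let $\tilde Y=Y-\ip X{\bE_t[\Theta]}$. Given $H^t$ and the block's actions, $\tilde Y\tilde\Theta$ has mean $\Sigma X$, and $\tilde Y^2$ has mean at most $\sigma^2$ by~\eqref{eq:var}. The vector $W=\sigma^{-2}\tilde Y\,\Sigma X$ is a function of $H^{t+m}$. The posterior mean minimizes the mean squared error in every direction, so
\[
0\preceq\bE_t[\Sigma_{t+m}]\preceq\bE_t\big[(\tilde\Theta-W)(\tilde\Theta-W)^\top\big]\preceq\Sigma-\sigma^{-2}\,\Sigma\,\bE_t[XX^\top]\,\Sigma\preceq\Sigma-c\,\Sigma S\Sigma .
\]
Also $\bE_t[S_{t+m}]\preceq S$, by the law of total covariance.

\emph{Potential.} Let $s_1,\dots,s_d\ge0$ be the square roots of the eigenvalues of $M=S^{1/2}\Sigma S^{1/2}$, so that $\Phi_t=\sum_is_i$. Then
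\[
\bE_t[\Phi_{t+m}]\stackrel{(a)}{\le}F(S,\Sigma-c\,\Sigma S\Sigma)\stackrel{(b)}{=}\sum_{i=1}^ds_i\sqrt{1-cs_i^2}\stackrel{(c)}{\le}\Phi_t-\frac c2\sum_{i=1}^ds_i^3\stackrel{(d)}{\le}\Phi_t-\frac{c}{2d^2}\,\Phi_t^3 .
\]
For (a), Lemma~\ref{lem:fid} expresses $F$ as an infimum of increasing linear functions, so $F$ is jointly concave and increasing. Step (b) uses $S^{1/2}(\Sigma-c\,\Sigma S\Sigma)S^{1/2}=M-cM^2\succeq0$. Step (c) uses $\sqrt{1-u}\le1-u/2$, and (d) uses the convexity of $s\mapsto s^3$ on $[0,\infty)$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

No other proof depends on this example. Let $K$ and $V$ be independent and uniform on $\{1,\dots,n\}$ and $\{\pm1\}^n$. For $\delta=n/(4\sqrt T)$ and a small $\eta\in(0,1/2]$, take
\[
\cA=\big\{(e_i,s/n):1\le i\le n,\ s\in\{\pm1\}^n\big\},\qquad\Theta=(\eta e_K,\delta V),\qquad R_t(a)=\ip a{\Theta+Z_t}.
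\]
The $Z_t$ are standard Gaussian vectors in $\bR^d$, either equal or independent within a block. Let $\rho(a,b)=\sqrt2\,\|a-b\|_2$. Since $\|\Theta\|_2\le1$, the rewards are $1$-smooth, and Hoeffding's lemma gives the subgaussian claim. The optimal action is $(e_K,V/n)$.

\emph{Entropy.} The set $\cA$ has $n2^n$ points and diameter less than $3$. The index $i$ splits it into $n$ clusters of diameter less than $3/\sqrt n$. For $k>k_0$, use the clusters as cells while $2^{-k}\ge3/\sqrt n$, and single points afterwards. Both $E_1$ and $E_2$ are then $O\big(\sqrt{\log n}+\sqrt{\log(n2^n)/n}\big)=O(\sqrt{\log d})$.

\emph{Regret.} We use Assouad's hypercube method, as in~\cite[Chapter 24]{LS20}. If $s_t$ is the sign vector played in round $t$, then
\begin{equation}
\label{eq:assouad}
\REG_T^{\textnormal{2-TS}}\ge\frac{2\delta}n\sum_{t=1}^T\sum_{j=1}^n\bP(s_{t,j}\ne V_j).
\end{equation}
Regard $(K,V)$ as the parameter. The Gaussian likelihoods, and with them the posterior probabilities, are continuous in $\eta$. By Scheff\'e's lemma, the right side of~\eqref{eq:assouad} is continuous at $\eta=0$. It suffices to show that it strictly exceeds $d\sqrt T/16$ there. When $\eta=0$, the posterior of $K$ stays uniform, so the two actions of a block share a cluster with probability $1/n$.

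Let $P_v$ be the law of $H^{T+1}$ given $V=v$, and let $v^j$ be $v$ with its $j$th sign flipped. With shared noise, a block with actions $a,b$ reveals the orthogonal projection $\Pi(\Theta+Z_t)$ onto their span. It therefore contributes $2\delta^2\|\Pi e_{n+j}\|_2^2$ to the chain rule for $\kl(P_v\|P_{v^j})$.

The sum $\sum_j\|\Pi e_{n+j}\|_2^2$ is always at most $2$. Suppose that $a$ and $b$ lie in different clusters. A unit vector $xa+yb$ then has $x^2+y^2\le1$, so its last $n$ coordinates have squared norm at most $2/n$, and the sum is at most $4/n$. The expected sum is thus at most $6/n$. With fresh noise, each round projects onto one action, and the corresponding total for a block is at most $2/n$. In both cases
\[
\frac1n\sum_{j=1}^n\kl(P_v\|P_{v^j})\le\frac1n\cdot\frac T2\cdot2\delta^2\cdot\frac6n=\frac38 .
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $P_v$ and $P_{v^j}$, averaged over $v$ and $j$, is at most $\sqrt{3/16}<1/2$. Pairing $v$ with $v^j$ gives $\frac1n\sum_j\bP(s_{t,j}\ne V_j)>1/4$ for every $t$. The right side of~\eqref{eq:assouad} therefore exceeds $\delta T/2=d\sqrt T/16$. \qed

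\end{document}
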